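\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\N}{\mathcal{N}}
\newcommand{\QMA}{\textsf{QMA}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Normwise Errors in Decision Diagrams:\\ Stable Forms and QMA-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Normwise Errors in Decision Diagrams}
\institute{}
\maketitle

\begin{abstract}
Decision diagrams (DDs) store the exponentially large matrices of probabilistic and quantum systems, and their implementations round and merge the numbers they contain. Existing error bounds for DD matrix-vector multiplication concern single entries, whereas the outcome of a quantum computation depends on the error in Euclidean norm. We study this normwise error. We give unitary matrices with edge-valued DDs of constant width on which the usual recursive multiplication can amplify one rounding error exponentially, under every normalization rule. We then prove that every matrix with a multi-terminal or edge-valued DD has a \emph{balanced form}, a matrix product operator of no greater width, on which the amplification is polynomial in the numbers of variables and nodes. For exactly unitary matrices, such a form can be computed in polynomial time. Finally, we use balanced forms to determine the complexity of measuring the error. Approximating the spectral norm of such a DD, or of a matrix product operator, to inverse-polynomial relative error is \QMA-complete. For every fixed $0<\alpha<1$, it is even \QMA-hard to tell whether two $n$-qubit unitaries given by multi-terminal DDs are at distance at least $1$ or at most $2^{-n^{1-\alpha}}$.
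\end{abstract}

\section{Introduction}

A system with $n$ state variables has a $2^n\times2^n$ transition matrix. Decision diagrams (DDs) often compress this matrix to a small graph, on which successor states can be computed directly~\cite{qmdd}. They are also canonical, so that exact equivalence of two systems is tested by comparing root pointers~\cite{vmh}. In practice, the numbers in a DD are rounded, and numbers closer than a threshold $\delta$ are merged~\cite{niemann}. This raises two questions: how large can the resulting error become, and how hard is it to find out?

Brand, Quist, van Dijk and Laarman~\cite{brand} studied the first question for multi-terminal DDs (MTBDDs). For unitary or stochastic matrices and rounding error $\varepsilon$, they bound the error in each entry of a matrix-vector product by $(n+1)\varepsilon+2^{n+1}\delta$, up to higher-order terms. They ask for bounds in terms of the number of nodes, and for an analysis of more compact diagrams such as edge-valued DDs (EVDDs). Quist, Coopmans and Laarman~\cite{quist} expect such an analysis to be hard for measures like fidelity, and use exact arithmetic instead.

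The choice of measure matters. The entries of a quantum state are often of size $2^{-n/2}$, and then even the zero vector has a tiny error in every entry. Measurement probabilities are controlled by the Euclidean norm for states and the spectral norm for matrices. We therefore study \emph{normwise} errors, and call a multiplication algorithm \emph{normwise stable} if it amplifies $\varepsilon+\delta$ by at most a polynomial in $n$ and the number of input nodes.

Our results are as follows.
\begin{enumerate}
\item The usual EVDD multiplication is not normwise stable in the worst-case error model. This holds for unitary matrices with $O(n)$ nodes, for $\delta=0$, and for every normalization rule (Proposition~\ref{prop:bad}).
\item The instability can always be removed by allowing a node to refer to a linear combination of nodes. Every matrix has such a representation, no wider than its MTBDD or EVDD, on which multiplication is normwise stable. If the matrix is exactly unitary, one can be found in polynomial time (Theorems~\ref{thm:form} and~\ref{thm:mult}).
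\item Approximating the spectral norm of an MTBDD, EVDD or matrix product operator to inverse-polynomial \emph{relative} error is \QMA-complete. No sparsity, locality or conditioning is assumed (Theorem~\ref{thm:qma}).
\item Telling whether two unitaries given as MTBDDs are far apart or exponentially close is \QMA-complete. For stochastic matrices in the induced $1$-norm, it is \textsf{NP}-complete (Theorem~\ref{thm:hard} and Proposition~\ref{prop:np}).
\end{enumerate}
Membership in \QMA{} is our main result. It rests on the second item: the witness contains a stable representation of the matrix, together with a quantum state that certifies as much of its stability as the verifier needs.

\section{Preliminaries}

This section introduces the diagrams, the complexity notions and the earlier work that we use. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

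\subsection{Decision Diagrams and Linear Diagrams}

An MTBDD for a $2^n\times2^n$ matrix reads the bits of the row and column index in interleaved order, and ends in a leaf that holds the entry. An EVDD has a weight on each edge, and the entry is the product of the weights on the path. A reduced EVDD has one node for each nonzero block of the matrix, up to a scalar. A \emph{normalization rule} fixes this scalar. We call an EVDD for a vector \emph{$\ell_2$-normalized} if it skips no variables and the two weights leaving each node form a unit vector.

Both types are special cases of the following structure~\cite{map}, which is known as a matrix product operator or tensor train~\cite{oseledets}.

\begin{definition}
A \emph{linear diagram} has disjoint levels of nodes $\N_0,\dots,\N_n$, with $\N_0=\{o\}$ and $\N_n=\{z\}$, and a label $T_{ab}\in\mathbb C^{2\times2}$ for all $a\in\N_{k-1}$ and $b\in\N_k$. Its \emph{width} is $\max_k|\N_k|$. For $a\in\N_j$ and $b\in\N_k$ with $j<k$, the \emph{segment} from $a$ to $b$ is
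\[
M_{ab}=\sum_{a_{j+1},\dots,a_{k-1}}T_{aa_{j+1}}\otimes\dots\otimes T_{a_{k-1}b},\qquad a_i\in\N_i.
\]
The diagram represents $M=M_{oz}$. The \emph{prefix} and \emph{suffix} of $a$ are $A_a=M_{oa}$ and $B_a=M_{az}$, with $A_o=B_z=1$. Linear diagrams for vectors are defined likewise, with labels in $\mathbb C^2$.
\end{definition}

A DD with $S$ nodes gives a linear diagram of width at most $S$. Level $k$ consists of the nodes reached after $k$ pairs of bits, and leaf values are absorbed into the last labels. By the width of a DD we mean the width of this diagram.

\subsection{Exact Inputs and the Class QMA}

An \emph{exact} input has its numbers in a fixed number field that contains $i$ and is closed under conjugation, for example $\mathbb Q(i,\sqrt2,\sqrt3)$. Their rational coordinates are written in binary. Linear algebra over this field takes polynomial time, and nonzero numbers of polynomial length have modulus between $2^{-\poly}$ and $2^{\poly}$.

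A promise problem is in \QMA{} if a polynomial-time quantum verifier accepts some witness state with probability at least $2/3$ on yes-instances, and accepts every state with probability at most $1/3$ on no-instances. An inverse-polynomial gap between these probabilities suffices, and the error can be made exponentially small~\cite{ksv}. The verifier may be restricted to NOT, Toffoli and Hadamard gates~\cite{aharonov,shi}.

\subsection{Earlier Work on Stability and Norm Estimation}

Bachmayr and Kazeev~\cite{bk} showed that a tensor train can be ill-conditioned even when the operator it represents is not. They constructed well-conditioned representations for particular preconditioned elliptic operators. Zhang and Solomonik~\cite{zs} studied the conditioning of tensor networks in the Frobenius norm, which here can differ from the spectral norm by a factor $2^{n/2}$. Styliaris, Trivedi and Cirac~\cite{stc} turn segments of a unitary matrix product operator into isometries by taking partial traces of $U^\dagger U=I$. Their bound on the resulting conditioning depends on the smallest operator Schmidt value. We use the same identity, but with functionals that need not be positive, and obtain bounds that depend on the width alone.

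Approximate non-equivalence of \emph{circuits} is \QMA-complete~\cite{jwb}, also for short circuits~\cite{jw}. There the verifier can run the input, and no efficient exact test is known. A DD supplies no circuit, and its exact test is trivial. Quantum algorithms for tensor networks~\cite{al,nm} have an additive error proportional to a product of local norms, which can exceed $\|M\|$ exponentially. Relative error can be obtained from traces of powers of $M^\dagger M$, but this only places the problem in the counting class \textsf{PP}.

Our proofs also borrow Auerbach's lemma~\cite{lt}, Newton's method for analytic centers~\cite{bv}, Kitaev's history states~\cite{ksv}, and the test for expectation values of Aharonov and Regev~\cite{ar}, which was also used by Liu~\cite{liu}.

\section{Error Analysis}

We now bound the normwise error of matrix-vector multiplication on suitable linear diagrams, and show that no such bound holds for the usual EVDD algorithm. The proofs of the theorems are in Appendix~\ref{app}.

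\subsection{Framework}

We adapt the error model of~\cite{brand} to weighted diagrams.
\begin{enumerate}
\item Error model:
\begin{enumerate}
\item Each arithmetic operation, including square roots, has an arbitrary relative error of modulus at most $\varepsilon$. There is no overflow or underflow. A cached result equals the result of recomputing it.
\item A weight or label entry that is written into a node may be replaced by any value within distance $\delta$. Scalars held outside nodes, such as the weight of a root edge, are not merged.
\end{enumerate}
\item Parameters: the number of levels $n$, the widths $D$ and $w$ of the matrix and vector diagrams, and $\nu=\varepsilon+\delta$.
\end{enumerate}

Let the matrix have labels $T_{ab}$ and the vector have labels $t_{ss'}$. Multiplication computes one vector for each pair of nodes on the same level, from the bottom up:
\begin{equation}\label{eq:mult}
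R_{(z,z)}=1,\qquad R_{(a,s)}=\sum_{(b,s')}(T_{ab}\,t_{ss'})\otimes R_{(b,s')}.
\end{equation}
It returns $R_{(o,o)}$. On two EVDDs, this is the usual cached recursion. We consider two ways to store the vectors $R$. With \emph{EVDD storage}, each is an $\ell_2$-normalized EVDD, and sums are formed by recursive addition. With \emph{shared storage}, the vectors of one level are expressed in a common orthonormal family, which is updated by Householder QR as in~\cite{oseledets}. The output is then a linear diagram.

\subsection{Error Bounds}

An error made at a node reaches the nodes above it through the segments that end there. This suggests the following condition.

\begin{definition}
Let $\kappa\ge1$. A linear diagram is \emph{$\kappa$-balanced} if every segment has norm at most $\kappa$.
\end{definition}

An $\ell_2$-normalized EVDD for a unit vector is $1$-balanced, since the squared norms of the segments from one node to one level sum to $1$. After rounding it is still $2$-balanced, provided that $n\nu$ is small. For matrices, we have the following result.

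\begin{theorem}\label{thm:form}
Let $M$ have a linear diagram of width $D$.
\begin{enumerate}
\item[(a)] If $M\ne0$, then $M/\|M\|$ has a $1$-balanced diagram of width at most $D$.
\item[(b)] If the input is exact and $M$ is unitary, then the labels of a $\sqrt{2D}$-balanced diagram for $M$, of width at most $D$, can be computed to $\ell$ bits in deterministic time polynomial in $\ell$ and the input length.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mult}
There is a constant $C$ with the following property. Let $M$ have a $\kappa$-balanced diagram of width $D$, whose label entries are stored with absolute error at most $2\kappa\nu$. Let $v$ be stored as a $2$-balanced diagram of width $w$. Put $m=Dw$ and assume that $E=Cn^2m^4\kappa^3\nu\le1$. Then, with either storage, the result $\hat y$ of~\eqref{eq:mult} satisfies
\[
\|\hat y-Mv\|\le E.
\]
With shared storage, the computation takes $O(nm^3)$ operations and the output has width at most $m$.
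\end{theorem}

\begin{corollary}[quantum case]\label{cor:unitary}
Let $U$ be a unitary given exactly by an MTBDD or EVDD of width $D$. After polynomial-time preprocessing of $U$, its product with any unit vector given by an $\ell_2$-normalized EVDD of width $w$ can be computed with error $O(n^2D^{11/2}w^4(\varepsilon+\delta))$, whenever this bound is at most $1$.
\end{corollary}

The preprocessing uses exact and multiprecision arithmetic, once per matrix. With EVDD storage we bound only the error, and make no claim about the running time or the size of the output.

\subsection{Adversarial Instance for Edge-Valued Diagrams}

Rescaling the nodes of an EVDD does not suffice to obtain such a bound.

\begin{proposition}\label{prop:bad}
For $r\ge1$ and $n=2r+1$, there are a real unitary $U$ and a unit vector $v$, with reduced EVDDs of constant width, such that the following holds under every normalization rule. If one particular vector in~\eqref{eq:mult} is computed with relative error $\theta$, and all other operations are exact, then the output has error $\theta((3/2)^r-1)$.
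\end{proposition}

\begin{proof}
Let $J$ be the $4\times4$ all-ones matrix. The matrices
\[
G_0=\tfrac12J-I,\qquad
G_1=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}
\]
are orthogonal, and hence so is
\[
U=G_0^{\otimes r}\otimes|0\rangle\langle0|+G_1^{\otimes r}\otimes|1\rangle\langle1|.
\]
After $j$ base-$4$ digits of both indices have been read, the ratio of the coefficient of the second term to that of the first is $0$ or $\pm(2/\sqrt3)^j$. The EVDD therefore has constant width.

Let $a$ be the node for $|0\rangle\langle0|$ on the last qubit. It is reached exactly when the row and column index agree in some base-$4$ digit. So the part of $U$ that passes through $a$ is $A\otimes|0\rangle\langle0|$, where
\[
A=G_0^{\otimes r}-\bigl(\tfrac12(J-I)\bigr)^{\otimes r}.
\]
This part does not depend on the normalization. Let $v=v'\otimes|0\rangle$, where $v'$ is the uniform unit vector, and let $s$ be the node for $|0\rangle$. Then $Av'=(1-(3/2)^r)v'$. By linearity, a relative error $\theta$ in $R_{(a,s)}$ changes the output by $Av'\otimes e$ with $\|e\|=\theta$.\qed
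\end{proof}

The error in each entry of this output is exponentially small, so a componentwise analysis does not detect the failure.

\subsection{Parameter Suggestions}

By Proposition~\ref{prop:bad}, the usual algorithm needs at least $0.29n-O(1)$ mantissa bits to guarantee a constant normwise error in this model. For $\theta=2^{-53}$, the error exceeds $1$ at $n=183$. In the setting of Corollary~\ref{cor:unitary}, an error of at most $E\le1$ is guaranteed once both the mantissa length and $\log_2(1/\delta)$ reach
\[
2\log_2n+\tfrac{11}2\log_2D+4\log_2w+\log_2(1/E)+O(1).
\]
For diagrams of polynomial size and constant $E$, this is $O(\log n)$. We have not optimized the coefficients.

\section{Complexity of Measuring the Error}

Theorem~\ref{thm:mult} bounds the error in advance. In this section we ask how hard it is to determine the actual distance between two matrices, such as a specification and a computed diagram.

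\subsection{Problem Setup}

The difference of two linear diagrams is a linear diagram whose width is at most the sum of their widths. It therefore suffices to consider one matrix.

The problem \textsc{Norm} takes an exact linear diagram for a matrix $M$, a rational $\tau>0$, and a positive integer $g$ in unary. Yes-instances have $\|M\|\ge\tau$, and no-instances have $\|M\|\le(1-1/g)\tau$.

\subsection{Results}

\begin{theorem}\label{thm:qma}
\textsc{Norm} is \QMA-complete. The same holds when the input is restricted to EVDDs or to MTBDDs.
\end{theorem}

A natural witness records the vectors $A_ay$ for all nodes $a$, where $y$ is a top singular vector. The verifier can check the linear relations between these vectors, but only to inverse-polynomial precision. As Proposition~\ref{prop:bad} shows, small violations may be amplified exponentially. The prover could avoid this by supplying a balanced diagram. However, being balanced is an \emph{upper} bound on norms, and a witness state can only exhibit lower bounds.

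We show that lower bounds are enough. Suppose that every normalized combination of the prefixes on the earlier levels is large. Then violations on those levels can inflate a later matrix only in proportion to its true norm. This certifies the same lower bound on the next level, and the constant does not deteriorate (Lemma~\ref{lem:cert}).

The theorem also applies to Hamiltonians. Let $H$ be a Hermitian matrix product operator with a promised bound $\|H\|\le\beta$. Applying the theorem to $2\beta I-H$ shows that deciding its lowest eigenvalue to precision $\beta/\poly$ is in \QMA, even if $H$ is neither local nor sparse.

Hardness persists for exactly unitary matrices and an almost exponential gap.

\begin{theorem}\label{thm:hard}
Fix $0<\alpha<1$. Given MTBDDs with rational leaves for two real unitaries $U,U'$ on $n$ qubits, it is \QMA-complete to distinguish
\[
\|U-U'\|\ge1\ \text{(yes)}\qquad\text{from}\qquad\|U-U'\|\le2^{-n^{1-\alpha}}\ \text{(no)}.
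\]
\end{theorem}

Thus canonicity makes exact equivalence trivial, while equivalence up to a tolerance is as hard as it is for general circuits. In particular, unless $\textsf P=\textsf{NP}$, no polynomial-time comparison of diagrams accepts all pairs of the second kind and rejects all pairs of the first.

For probabilistic systems, the natural norm is the largest absolute column sum $\|\cdot\|_1$, and the corresponding statement is elementary.

\begin{proposition}\label{prop:np}
Fix $0<\alpha<1$. Given MTBDDs with rational leaves for two $2^n\times2^n$ column-stochastic matrices $P,P'$, it is \textsf{NP}-complete to distinguish $\|P-P'\|_1\ge1$ from $\|P-P'\|_1\le2^{-n^{1-\alpha}}$.
\end{proposition}

\section{Conclusion}

\paragraph{Summary}
The number of nodes of an EVDD does not give a polynomial bound on the normwise error amplification of the usual multiplication algorithm. After a change of basis on each level it does, and for exactly unitary matrices this change can be computed efficiently. The existence of such bases also places the spectral norm of a DD in \QMA, which matches the hardness of approximate equivalence checking.

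\paragraph{Future Work}
Our polynomial-time construction needs exact unitarity, and we do not know how far this assumption can be relaxed. Our positive results do not cover LIMDDs or CFLOBDDs, which need not have small linear diagrams. We have also not measured the effect of balancing on the size of EVDD outputs in practice.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and changes of basis}

For $j<k$ and $b\in\N_k$, the definition of a segment gives
\begin{equation}\label{eq:split}
A_b=\sum_{a\in\N_j}A_a\otimes M_{ab}.
\end{equation}

A diagram is \emph{minimal} if on each level the prefixes are linearly independent, and so are the suffixes. Any diagram for $M\neq0$ can be made minimal without increasing its width. First keep a maximal independent set of prefixes on each level, and express the others through them. Then do the same for the suffixes, which preserves the independence of the prefixes.

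For exact inputs this takes polynomial time, and it also detects $M=0$. The required Gram matrices, for the trace inner product, can be computed level by level. Within each sweep the retained matrices do not change, so Cramer's rule bounds all bit lengths. The Gram matrices of the result are positive definite and have polynomial length. Their eigenvalues therefore lie between $2^{-\poly}$ and $2^{\poly}$.

Given invertible matrices $R_1,\dots,R_n$, and $R_0=1$, we can \emph{change basis} by replacing the labels between levels $k-1$ and $k$ with
\[
T'_{ij}=\sum_{a,b}(R_{k-1}^{-1})_{ai}\,T_{ab}\,(R_k)_{jb}.
\]
The prefixes on level $k$ become $A'_j=\sum_b(R_k)_{jb}A_b$. The represented matrix is multiplied by the scalar $R_n$.

Call level $k$ \emph{$\lambda$-separated} if $\|\sum_{a\in\N_k}c_aA_a\|\ge\lambda\max_a|c_a|$ for all complex $c$.

\begin{lemma}\label{lem:slice}
If level $k$ is $\lambda$-separated, then any matrices $Z_a$ of equal size satisfy
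\[
\lambda\max_{a\in\N_k}\|Z_a\|\le\Bigl\|\sum_{a\in\N_k}A_a\otimes Z_a\Bigr\|.
\]
\end{lemma}
\begin{proof}
For unit vectors $\phi,\chi$, put $c_a=\phi^\dagger Z_a\chi$. Then
$\sum_ac_aA_a=(I\otimes\phi^\dagger)(\sum_aA_a\otimes Z_a)(I\otimes\chi)$.
So $\lambda|c_a|$ is at most the right-hand side of the claim. Now maximize over $\phi$ and $\chi$.\qed
\end{proof}

\subsection{Construction of balanced diagrams}

We prove Theorem~\ref{thm:form}, starting from a minimal diagram.

\paragraph{Part (a).}
Auerbach's lemma~\cite{lt} states that every finite-dimensional normed space has a basis of unit vectors $e_a$ with $\|\sum_ac_ae_a\|\ge\max_a|c_a|$. (Unit vectors that maximize the modulus of the determinant have this property.) Choose such a basis for the span of the prefixes on each level, taking $M/\|M\|$ on level $n$. All levels are now $1$-separated, and all prefixes have norm $1$. By~\eqref{eq:split} and Lemma~\ref{lem:slice}, $\|M_{ab}\|\le\|A_b\|=1$.

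\paragraph{Part (b).}
We treat each level $0<k<n$ separately. Let $d=|\N_k|$, and for a $d\times d$ matrix $G$ put
\[
\Phi(G)=\sum_{a,b\in\N_k}G_{ab}A_a^\dagger A_b,\qquad \mathcal G=\{G\succ0:\Phi(G)=I\}.
\]
The kernel of $\Phi$ is closed under adjoints. It can be found in polynomial time, because the Gram matrix of the $d^2$ matrices $A_a^\dagger A_b$ can be computed level by level.

Let $\overline{\tr}$ denote the normalized trace. Taking a partial trace of
$\sum_{a,b}A_a^\dagger A_b\otimes B_a^\dagger B_b=I$
shows that $G^0=(\overline{\tr}\,B_a^\dagger B_b)_{ab}$ lies in $\mathcal G$. Every $G\in\mathcal G$ satisfies $\sum_{a,b}G_{ab}\,\overline{\tr}\,A_a^\dagger A_b=1$. The eigenvalue bounds above therefore give $\|G\|\le2^{\poly}$ and $\det G^0\ge2^{-\poly}$.

Start from $G=G^0$ and repeat the following step. Put $R=G^{1/2}$, and let $X$ be the Frobenius-orthogonal projection of $I$ onto
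\[
\mathcal K=\{Y:\Phi(RYR)=0\}.
\]
Then $X$ is Hermitian and $\tr X=\|X\|_F^2$. If $\|X\|_F\le1/2$, stop. Otherwise replace $G$ by $R(I+tX)R\in\mathcal G$, where $t=1/(4\|X\|_F)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, this increases $\ln\det G$ by at least
\[
t\tr X-t^2\|X\|_F^2=\tfrac14\|X\|_F-\tfrac1{16}\ge\tfrac1{16}.
\]
Hence there are only polynomially many steps.

The bit lengths can be kept polynomial. The direction $\Delta=RXR$ is the projection of $G$ onto $\ker\Phi$ for the inner product $\tr(G^{-1}Y^\dagger G^{-1}Y')$, and $\|X\|_F^2=\tr(G^{-1}\Delta)$. Both can be computed exactly. After each step, round the coordinates of $G-G^0$ in a fixed Hermitian basis of $\ker\Phi$. This preserves $\Phi(G)=I$. The bounds on $\|G\|$ and $\det G$ keep the smallest eigenvalue above $2^{-\poly}$. A fixed polynomial number of bits therefore preserves positivity and loses at most $1/32$ in $\ln\det G$.

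When the iteration stops, change basis on level $k$ by $R$. The new prefixes satisfy
\begin{equation}\label{eq:iso}
\sum_{a\in\N_k}A_a^\dagger A_a=I,
\end{equation}
and $\mathcal K$ is the space of linear relations among the matrices $A_a^\dagger A_b$. Put $F=(I-X)/\tr(I-X)$. As $\|X\|\le1/2$ and $0<\tr(I-X)\le d$, we have $F\succeq I/(2D)$. Moreover, $\tr(FY)=0$ for all $Y\in\mathcal K$. So there is a linear functional $\omega$ with $\omega(A_a^\dagger A_b)=F_{ba}$. By~\eqref{eq:iso}, $\omega(I)=\tr F=1$.

Do this on all inner levels. Then~\eqref{eq:iso} holds on every level, including level $n$ by unitarity. In particular, all segments that start at $o$ have norm at most $1$. For $0<j<k$, insert~\eqref{eq:split} into~\eqref{eq:iso} for level $k$, and apply the functional of level $j$ to the first $j$ qubits. With the matrix $F$ of level $j$, this gives
\[
I=\sum_{b\in\N_k}\sum_{a,a'\in\N_j}F_{a'a}M_{ab}^\dagger M_{a'b}\succeq\frac1{2D}\sum_{a,b}M_{ab}^\dagger M_{ab}.
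\]
Thus $\|M_{ab}\|\le\sqrt{2D}$. Finally, the eigenvalue bounds allow $G^{\pm1/2}$, and hence the new labels, to be approximated in polynomial time. This proves Theorem~\ref{thm:form}.\qed

\subsection{Analysis of the multiplication algorithm}

We prove Theorem~\ref{thm:mult}. Write $p=(a,s)$, $q=(b,s')$ and $t_{pq}=T_{ab}t_{ss'}$. These labels form a linear diagram for $Mv$, of width at most $m$, with suffixes $R_p$. Its segment $Y_{pq}$ is $M_{ab}$ times a segment of $v$, so $\|Y_{pq}\|\le K:=2\kappa$.

We show below that the computed vectors satisfy
\begin{equation}\label{eq:local}
\hat R_p=\sum_qt_{pq}\otimes\hat R_q+e_p,\qquad\|e_p\|\le\eta K\max_q\|\hat R_q\|,\qquad\eta=O(nm^3\nu),
\end{equation}
where $q$ ranges over the next level. Unrolling~\eqref{eq:local} gives
\[
\hat R_p-R_p=e_p+\sum_{q\text{ below }p}Y_{pq}\otimes e_q,
\]
with at most $nm$ nonzero terms. For large $C$, the assumption $E\le1$ implies $2nmK^2\eta\le1$. Suppose that $\|\hat R_q\|\le2K$ for all $q$ below $p$. Then
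\[
\|\hat R_p-R_p\|\le2nmK^3\eta\le K,
\]
and so $\|\hat R_p\|\le2K$. By induction this holds for all $p$. At the root, it gives the error bound $O(n^2m^4\kappa^3\nu)$.

\paragraph{EVDD storage.}
Each stored pair of weights has norm $1+O(\nu)$, so every node represents a vector of norm between $1/2$ and $2$. Creating a node normalizes two weights and stores them with absolute error $O(\nu)$. It therefore returns the intended vector with relative error $O(\nu)$.

Let $\theta_h$ bound the error of adding two vectors $f,g$ on $h$ variables, divided by $\|f\|+\|g\|$. Then $\theta_0=O(\nu)$. Addition multiplies the root weights into the halves $f_x,g_x$, adds the halves recursively, and creates a node. The two recursive errors have disjoint supports, and
\[
\Bigl(\sum_{x\in\{0,1\}}(\|f_x\|+\|g_x\|)^2\Bigr)^{1/2}\le\|f\|+\|g\|.
\]
Hence $1+\theta_h\le(1+O(\nu))(1+\theta_{h-1})$, and $\theta_n=O(n\nu)$. Each half of $\hat R_p$ is a sum of at most $m$ terms. Their coefficients have modulus $O(K)$ and absolute error $O(K\nu)$. This gives~\eqref{eq:local} with $\eta=O(nm^2\nu)$.

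\paragraph{Shared storage.}
We maintain $\hat R_q=\sum_iC_{qi}\phi_i$, where $C_{qi}$ are the computed coefficients and the $\phi_i$ are at most $m$ exactly orthonormal vectors. The algorithm forms the matrix $Z_{p,(x,i)}=\sum_qt_{pq}[x]\,C_{qi}$. Relative to $K\max_q\|\hat R_q\|$, each row has norm $O(m)$ and is computed with error $O(m^2\nu)$.

If $Z$ has no more columns than rows, put $C'=Z$ and $Q=I$. Otherwise apply Householder QR to $Z^\dagger$. By~\cite[Thm.~19.4 and Sec.~19.3]{higham}, the computed factor $C'$ satisfies $C'Q=Z+\Delta$. Here $Q$ has exactly orthonormal rows, and each row of $\Delta$ has norm $O(m^2\varepsilon)$ times that of the same row of $Z$. The computed version of $Q$ has Frobenius error $O(m^{5/2}\varepsilon)$. Complex arithmetic changes only the constants. With the new family $\phi'_j=\sum_{x,i}Q_{j,(x,i)}|x\rangle\otimes\phi_i$, we obtain~\eqref{eq:local} with $\eta=O(m^3\nu)$.

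The output diagram stores the computed and merged versions of the matrices $Q$. Each is within $O(m^{5/2}\nu)$ of the exact one, which has norm $1$. This changes the output by a further $O(Knm^{5/2}\nu)$. Each level takes $O(m^3)$ operations. This proves Theorem~\ref{thm:mult}, and taking $\kappa=\sqrt{2D}$ gives Corollary~\ref{cor:unitary}.\qed

\subsection{Membership in QMA}

Let $L$ be the total number of nodes of a diagram, and let $0<\gamma\le1$. Put
\[
\mu^2=\frac{\gamma}{16L},\qquad\zeta=\frac{\gamma\mu}{8L},\qquad\xi=\frac{\zeta^2}3=\frac{\gamma^3}{3072L^3}.
\]
We consider families of vectors $y_a\in(\mathbb C^2)^{\otimes n}\otimes\mathcal E$, one for each node, where $\mathcal E$ is an auxiliary Hilbert space. Labels and segments act on their own qubits. The \emph{residual} at $b\in\N_k$, for $k\ge1$, is
\[
r_b=y_b-\sum_{a\in\N_{k-1}}T_{ab}\,y_a.
\]
The next lemma assumes nothing about the conditioning of the diagram.

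\begin{lemma}\label{lem:cert}
Suppose that
\begin{enumerate}
\item[(i)] $\|y_o\|\le1$ and $\|y_z\|\ge1-\gamma/2$;
\item[(ii)] on each level, the Gram matrix of the $y_a$ is at least $\mu^2I$;
\item[(iii)] all residuals have norm at most $\zeta$.
\end{enumerate}
Then $\|M\|>1-\gamma$.
\end{lemma}
\begin{proof}
We show by induction on $k\ge1$ that level $k$ is $\mu/2$-separated. For $b\in\N_k$, unrolling the residuals gives
\[
y_b=A_by_o+\sum_{j=1}^{k-1}\sum_{a\in\N_j}M_{ab}\,r_a+r_b.
\]
Let $\max_{b\in\N_k}|c_b|=1$, and put $X=\sum_bc_bA_b$ and $Z_a=\sum_bc_bM_{ab}$. By~\eqref{eq:split}, $X=\sum_{a\in\N_j}A_a\otimes Z_a$ for each $1\le j<k$. The induction hypothesis and Lemma~\ref{lem:slice} give $\|Z_a\|\le2\|X\|/\mu$. Therefore
\begin{equation}\label{eq:cert}
\Bigl\|\sum_bc_by_b\Bigr\|\le\|X\|+L\zeta\,\frac{2\|X\|}\mu+L\zeta=\Bigl(1+\frac\gamma4\Bigr)\|X\|+\frac{\gamma\mu}8.
\end{equation}
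By (ii), the left-hand side is at least $\mu$. So $\|X\|\ge\frac45\cdot\frac78\mu\ge\mu/2$, which completes the induction. For $k=n$ and $c_z=1$, inequality~\eqref{eq:cert} and (i) give
\[
\|M\|\ge\frac{1-5\gamma/8}{1+\gamma/4}\ge1-\frac{7\gamma}8>1-\gamma.
\]
This proves the lemma.\qed
\end{proof}

We also use the following form of the test from~\cite{ar}.

\begin{lemma}\label{lem:test}
Let $O_1,\dots,O_J$ be explicitly given Hermitian operators of norm at most $\Lambda$, each acting on logarithmically many qubits of a register. Let $v_i\in[-\Lambda,\Lambda]$, and let $J$, $\Lambda$ and $1/\xi$ be polynomially bounded. There is a polynomial-time test on polynomially many registers with the following properties, up to exponentially small implementation error.
\begin{enumerate}
\item[(i)] If a state $\rho$ has $|\tr(\rho O_i)-v_i|\le\xi$ for all $i$, then copies of $\rho$ are rejected with probability at most $\xi/(4\Lambda J)$.
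\item[(ii)] If no state has $|\tr(\rho O_i)-v_i|\le3\xi$ for all $i$, then every input is rejected with probability at least $\xi/(2\Lambda J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $i$ uniformly. On every register, perform the measurement $(I\pm O_i/\Lambda)/2$, with outcomes $\pm\Lambda$. Reject if the mean $x$ of the outcomes has $|x-v_i|>2\xi$. Hoeffding's inequality gives (i). For (ii), let $\bar\rho$ be the average of the reduced states of the registers. Then $\mathbb Ex=\tr(\bar\rho O_i)$, so $\mathbb E|x-v_i|>3\xi$ for some $i$. Since $|x-v_i|\le2\Lambda$, this choice of $i$ leads to rejection with probability at least $\xi/(2\Lambda)$.\qed
\end{proof}

\paragraph{The verifier.}
The verifier for \textsc{Norm} scales the input so that $\tau=1$, rejects if $M=0$, and makes the diagram minimal. It sets $\gamma=1/g$.

The classical part of the witness contains a change of basis with $0<R_n\le1$, and a Hermitian matrix $\Gamma_k$ for each level. The verifier measures this part and applies the change of basis. From now on, all notation refers to the new diagram. In a no-instance, this diagram still satisfies $\|M\|\le1-\gamma$. The verifier checks that all label entries have modulus at most $2$, that all entries of the $\Gamma_k$ have modulus at most $5$, and that
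\begin{equation}\label{eq:checks}
\Gamma_0=1,\qquad\Gamma_k\succeq\frac\gamma{8L}I\ \text{ for all }k,\qquad\Gamma_n\ge1-\frac\gamma3.
\end{equation}

Each quantum register consists of $n$ qubits and an index of $O(\log L)$ qubits. The index names a node or takes an unused value. A state of such a register, with purification $\Psi$, defines the vectors
\[
y_a=\sqrt{4L}\,(\langle a|\otimes I)\Psi.
\]
The real and imaginary parts of $\langle y_a,y_b\rangle$, and the numbers $\|r_b\|^2$, are expectation values of operators on the index and at most one other qubit. Each label has norm at most $4$, so these operators have norm at most $4L(1+16L)\le\Lambda:=68L^2$. The verifier runs the test of Lemma~\ref{lem:test}. The target values are the entries of $\Gamma_k$ for pairs of nodes on level $k$, and $0$ for the squared residuals.

\paragraph{Soundness.}
Suppose that the classical checks pass, and that some state meets all targets within $3\xi$. Divide its vectors by $\sqrt{1+3\xi}$. Then $\|y_o\|\le1$, and all residuals have norm at most $\zeta$. Each Gram matrix has smallest eigenvalue at least
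\[
\frac{\gamma/(8L)-6L\xi}{1+3\xi}\ge\mu^2.
\]
Also $\|y_z\|^2\ge1-\gamma/3-6\xi\ge1-\gamma/2$. By Lemma~\ref{lem:cert}, $\|M\|>1-\gamma$. In a no-instance, therefore, either a classical check fails or Lemma~\ref{lem:test}(ii) applies.

\paragraph{Completeness.}
In a yes-instance, choose a power of two $R_n\le1$ for which the new matrix has norm in $[1,2]$. On each inner level, take an Auerbach basis and multiply it by $3/2$. Round its coefficients so that each basis matrix moves by at most $1/(2L)$ in norm. Then every level is $1$-separated and every prefix has norm at most $2$. By Lemma~\ref{lem:slice}, every label has norm at most $2$. The coefficients need only polynomially many bits, by the eigenvalue bounds for minimal diagrams and because $\|X\|\le\|X\|_F\le2^{n/2}\|X\|$.

Fix a node $a\in\N_k$. The functional $f_a(\sum_{b\in\N_k}c_bA_b)=c_a$ has norm at most $1$. By the Hahn--Banach theorem, it extends to $f_a(X)=\tr(WX)$ for a matrix $W$ of trace norm at most $1$. A singular value decomposition of $W$ then gives $f_a(X)=\langle\phi,(X\otimes I)\chi\rangle$ with $\|\phi\|,\|\chi\|\le1$. Normalizing $\chi$ yields a unit vector $\chi_a$ with
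\[
\Bigl\|\sum_{b\in\N_k}c_bA_b\,\chi_a\Bigr\|\ge|c_a|\qquad\text{for all }c.
\]

Let $p_a=\gamma/(4L)$ for $a\ne z$, and let $p_z\ge1-\gamma/4$ be the remaining probability. Define
\[
y_o=\bigoplus_a\sqrt{p_a}\,\chi_a,\qquad y_b=A_by_o,
\]
where the direct sum is taken in the auxiliary space. Then all residuals vanish, $\|y_o\|=1$, $\|y_z\|^2\ge1-\gamma/4$, and $\|y_b\|\le2$. On each level,
\[
\Bigl\|\sum_{b\in\N_k}c_by_b\Bigr\|^2\ge\sum_{a\in\N_k}p_a|c_a|^2\ge\frac\gamma{4L}\|c\|^2.
\]
Rounding the Gram matrices to accuracy $\xi$, with $\Gamma_0=1$, gives matrices that pass the classical checks. As $\sum_a\|y_a\|^2\le4L$, the vector $(4L)^{-1/2}\sum_a|a\rangle\otimes y_a$ can be completed to a unit vector on an unused index. Its reduced state on the register satisfies Lemma~\ref{lem:test}(i).

The two rejection probabilities differ by an inverse polynomial. Hence \textsc{Norm} is in \QMA.\qed

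\subsection{Hardness for quantum systems}

We prove Theorem~\ref{thm:hard}. Membership follows by applying the verifier above to $U-U'$, with $\tau=1$ and $g=2$.

For hardness, take a \QMA{} verifier on an input of length $\ell$, built from NOT, Toffoli and Hadamard gates. Pair each Hadamard gate with one on a spare qubit, and pad the circuit with identities. We obtain a circuit $V=g_h\cdots g_1$, where $h\ge2$ is a power of two. Each gate is a real symmetric involution on at most three qubits, with entries in $\{0,\pm\frac12,1\}$.

Let $P_{\rm in}$ and $P_{\rm acc}$ be the diagonal projectors onto initialized ancillas and onto acceptance. In a yes-instance, some unit vector $\psi=P_{\rm in}\psi$ has $\|P_{\rm acc}V\psi\|^2\ge1-2^{-\ell}$. In a no-instance, $\|P_{\rm acc}VP_{\rm in}\|\le1/2$.

\paragraph{Two projectors.}
Put $g_{h+i}=g_{h+1-i}$, so that $g_{2h}\cdots g_1=I$. With a clock that counts modulo $2h$, define
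\[
S=\sum_{t=0}^{2h-1}|t+1\rangle\langle t|\otimes g_{t+1},\qquad P=\sum_{t=0}^{2h-1}|t\rangle\langle t|\otimes P_t,
\]
where $P_0=P_{\rm in}$, $P_h=P_{\rm acc}$, and $P_t=I$ otherwise. Since $S$ is orthogonal, $W=\frac12\binom{I+S}{I-S}$ is an isometry. Consider the projectors
\[
Q=WW^\dagger=\frac14\begin{pmatrix}2I+S+S^\dagger&S-S^\dagger\\S^\dagger-S&2I-S-S^\dagger\end{pmatrix},\qquad
\Pi=\begin{pmatrix}P&0\\0&0\end{pmatrix}.
\]
Put $\sigma=\|\Pi Q\|=\frac12\|P(I+S)\|$. By the parallelogram law,
\[
\sigma^2=1-\tfrac14\min\{\|\phi-S\phi\|^2:\phi=P\phi,\ \|\phi\|=1\}.
\]

In a yes-instance, $S$ fixes the history state $\phi=(2h)^{-1/2}\sum_t|t\rangle\otimes g_t\cdots g_1\psi$. Hence $\sigma^2\ge\|P\phi\|^2\ge1-2^{-\ell}$.

In a no-instance, write a unit vector $\phi=P\phi$ as $\sum_t|t\rangle\otimes g_t\cdots g_1\psi_t$, and put $e=\sqrt{2h}\,\|\phi-S\phi\|$. By Cauchy--Schwarz, any two of the $\psi_t$ are at distance at most $e$. Some $\psi_t$ has norm at least $(2h)^{-1/2}$, so $\|\psi_0\|\ge(2h)^{-1/2}-e$. Moreover,
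\[
\|\psi_0\|-e\le\|\psi_h\|=\|P_{\rm acc}V\psi_h\|\le\tfrac12\|\psi_0\|+e,
\]
so $\|\psi_0\|\le4e$. Together these give $\|\phi-S\phi\|\ge1/(10h)$, and hence $\sigma^2\le1-1/(400h^2)$.

\paragraph{Amplification.}
Let $Q$ act on $d$ qubits. Put $r=(4800h^2d)^{\lceil1/\alpha\rceil}$ and $n=1+rd$. With $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, define
\begin{align*}
\Pi'&=|0\rangle\langle0|\otimes\Pi^{\otimes r},&Q'&=|+\rangle\langle+|\otimes Q^{\otimes r},\\
U&=I-2Q',&U'&=(I-2\Pi')\,U\,(I-2\Pi').
\end{align*}
Both $U$ and $U'$ are real unitaries. The matrix $X=\Pi'Q'\Pi'$ is positive semidefinite, with norm $\sigma^{2r}/2\le1/2$. Therefore
\[
\|U-U'\|=4\|\Pi'Q'(I-\Pi')\|=4\|X-X^2\|^{1/2}=2\sigma^r\sqrt{2-\sigma^{2r}},
\]
which lies between $2\sigma^r$ and $3\sigma^r$. In a yes-instance, this is at least $1$ for large $\ell$, because $r$ is polynomial in $\ell$. In a no-instance, we use $n\le2rd$ and $n^\alpha\ge4800h^2d$ to get
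\[
\|U-U'\|\le3\exp\Bigl(-\frac r{800h^2}\Bigr)\le3\exp(-3n^{1-\alpha})\le2^{-n^{1-\alpha}}.
\]

\paragraph{Size of the diagrams.}
Within each copy of $Q$, read the block qubit first, then the clock, and then the remaining qubits. As $2h\ge4$, the matrices $I$, $S$ and $S^\dagger$ occupy disjoint clock blocks. Once the clocks have been read, the rest of the copy is thus a multiple of one gate or of the identity. Its entries can be evaluated with a constant number of bits of memory, and they lie in $\{0,\pm\frac12,\pm\frac14,\pm\frac18\}$.

Between copies, we remember the product of the entries so far, which takes $O(r)$ values. We also remember whether the row and column index have agreed so far, and whether each still lies in the support of $\Pi'$. Given the clock, the latter condition is a conjunction of literals. This constructs MTBDDs of width $O(rh^2)$ for $U$, $U'$ and $U-U'$ in polynomial time, which proves Theorem~\ref{thm:hard}.

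An MTBDD becomes an EVDD by moving the leaf values onto edges. The diagram for $U-U'$ therefore also gives the hardness claims in Theorem~\ref{thm:qma}.\qed

\subsection{The probabilistic case}

We prove Proposition~\ref{prop:np}. For membership, guess a column. The product construction gives an MTBDD for the entries of $|P-P'|$ in this column, and their sum can be computed in polynomial time.

For hardness, take a 3-CNF formula with $h$ clauses, repeating clauses so that $h$ is a power of two. Consider a Markov chain on triples $(j,x,f)$, consisting of a clause index, an assignment and a flag. One step chooses $j$ uniformly, keeps $x$, and sets $f$ to the value of clause $j$ under $x$. Run $r$ independent copies and append one bit. The matrix $P$ sets this bit to $0$, and $P'$ sets it to the conjunction of the new flags.

Reading $j$, $x$ and $f$ in this order in each copy gives MTBDDs of polynomial size. If $\beta$ is the largest fraction of clauses that one assignment satisfies, then $\|P-P'\|_1=2\beta^r$. This equals $2$ for a satisfiable formula, and is at most $2e^{-r/h}$ otherwise. As in the previous subsection, a polynomial $r$ makes the latter at most $2^{-n^{1-\alpha}}$.\qed

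\end{document}
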